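# The Inadmissibility of Certainty-Equivalence Planning and its Relation to Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certainty equivalence (CE) estimates a Markov Decision Process (MDP) by maximum likelihood and returns an optimal policy of the estimate. We ask whether another planner can be at least as good for all parameter values and better for some. The answer depends on the cycles of the MDP.

For unknown transitions and Gaussian rewards we give an explicit planner that dominates CE at second order in the sample size, and we compute its gain. This planner cannot itself be dominated at second order, and no planner that returns deterministic policies achieves such an improvement. The improvement exists if and only if a ratio of two Bellman determinants depends on the transition probabilities. Otherwise, and in particular for acyclic MDPs, CE is admissible at every sample size.

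For known rewards we prove exact finite-sample inadmissibility. It occurs for every discount from three samples per state-action pair onward, and three is the smallest possible number. It also occurs when no transition is known in advance.

**Keywords:** Certainty Equivalence · Admissibility · Maximum Likelihood Value Estimator · Stochastic Policies · Second-Order Risk

## 1 Introduction

A basic question in reinforcement learning is how a given amount of data should be turned into a policy. The standard answer is *certainty equivalence* (CE): estimate the model by maximum likelihood (ML) and solve its Bellman equation. CE has minimax optimal sample complexity up to logarithmic factors (Azar et al., 2013; Agarwal et al., 2020). Regularized variants do better on some problems (Jiang et al., 2015). Neither kind of result decides whether CE is *admissible*, that is, whether every gain on one problem must be paid for on another.

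The work closest to ours is that of Grünewälder and Obermayer (2009), who compare value estimators for a fixed policy. They prove that the ML estimator is the optimal unbiased estimator for acyclic processes. With cycles it is typically biased, and their examples show that it is in general neither better nor worse than the optimal unbiased estimator. Mannor et al. (2007) approximate this bias, and Cheikhi and Russo (2023) quantify the asymptotic advantage of ML over Monte Carlo. Values are estimated in order to choose policies, and these works leave open whether cycles make that choice improvable.

Related facts are known elsewhere. The plug-in decision is admissible for linear objectives with Gaussian noise (Basu et al., 2021), but is dominated in an inventory model (Liyanage and Shanthikumar, 2005). Fractional treatment rules become necessary when regret is transformed nonlinearly (Kitagawa et al., 2022). Stochastic policies can be better under partial observability (Singh et al., 1994), and on average over a prior on MDPs (Ghosh et al., 2021). Here the MDP is fully observed, the loss is ordinary regret, and one planner has to work for all parameters.

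Our main results are the following.

1. We construct a *hedged planner*, which mixes two actions when the estimate is very close to a tie. Its leading gain over CE is nonnegative at every parameter (Theorem 1). At this order it cannot be dominated (Theorem 2).
2. We characterize the MDPs in which CE can be improved at this order. In all others CE is exactly admissible (Theorem 3).
3. For known rewards we give MDPs in which CE is dominated exactly, at a fixed sample size and for every way of breaking ties (Theorem 4).

The domination in the first two items is asymptotic, in the tradition of second-order admissibility (Ghosh and Sinha, 1981), and the results apply to all finite MDPs. The third item is exact and rests on constructed examples.

The results are tabulated in Section 3.5. Notation, proofs and counterexamples are in Appendices A, B and C.

## 2 Planning in Reinforcement Learning

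### 2.1 Markov Decision Processes

The state space $\mathbb S$ and the action sets are finite, and at least one state has more than one action. Each state-action pair $e$ has a known nonempty set $\Gamma(e)\subseteq\mathbb S\cup\{\dagger\}$ of possible successors, where $\dagger$ is terminal and has value zero. The MDP is *acyclic* if no state can be reached from itself. It is *fully connected* if $\Gamma(e)=\mathbb S$ for all $e$.

A *model* $M=(P,r)$ assigns to each pair a distribution $P_e$ on $\Gamma(e)$ and a mean reward $r_e\in\mathbb R$. We fix a discount $\gamma\in(0,1)$ and a start distribution $\mu$ with $\mu(s)>0$ for all $s$. Policies are stationary and may be stochastic. With the usual matrix $P^\pi$ and vector $r^\pi$, put

$$V^\pi=(I-\gamma P^\pi)^{-1}r^\pi,\qquad J^\pi=\mu^\top V^\pi,\qquad D^\pi=\det(I-\gamma P^\pi)>0 .$$

Two deterministic policies are *neighbours* if they differ in exactly one state. A model is *regular* if at most two deterministic policies maximize $J^\pi$. If there are two, we speak of a *tie*. They are then neighbours, because the optimal policies are exactly those that use greedy actions in every state. The regular models form an open set whose complement has codimension at least two.

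### 2.2 Planners and Statistical Risk

For each pair we observe $n$ independent successors. We consider two reward settings.

- **Gaussian rewards.** For each pair we also observe $n$ independent $N(r_e,1)$ rewards, independent of the transitions. This is the default.
- **Known rewards.** The reward $R_{ej}$ of each transition is known, and $r_e=\sum_jP_{ej}R_{ej}$.

The ML estimate $\bar M=(\bar P,\bar r)$ is sufficient. A *planner* $\delta$ is therefore a possibly randomized map from $\bar M$ to policies. The returned policy is fixed and is not updated while it runs. The risk of $\delta$ is the regret

$$\mathcal R_n(\delta,M)=\max_\pi J^\pi(M)-\mathbb E\big[J^{\delta(\bar M)}(M)\big].$$

A planner *dominates* another if its regret is nowhere larger and somewhere smaller. An undominated planner is *admissible*. A *CE planner* returns a policy that is optimal in $\bar M$. With Gaussian rewards this policy is almost surely unique.

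### 2.3 Second-Order Comparison

A *test density* is a smooth function $\lambda\ge0$ with compact support among the regular models in which all possible transitions have positive probability. The regret of CE, integrated against $\lambda$, is $O(1/n)$. We compare sequences of planners at the next order, through

$$B_n(\lambda)=n^2\int\big(\mathcal R_n(\delta,M)-\mathcal R_n(\delta',M)\big)\lambda(M)\,dM .$$

We say that $\delta'$ *dominates $\delta$ at second order* if $\liminf B_n(\lambda)\ge0$ for every test density and $\limsup B_n(\lambda)>0$ for some test density.

## 3 Comparison of Planners: Theory

We first describe the mechanism. In an acyclic MDP, tossing a coin at each visit to a state is the same as tossing it once in advance. With cycles the two differ. The weight that an action effectively receives then depends on the true transition probabilities. This dependence can shift weight toward the better action, although the planner does not know which action that is.

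### 3.1 Mixing Two Policies

The following identities come from the multilinearity of the determinant. They are a form of the interpolation formulas of Dadashi et al. (2019) and Müller and Montúfar (2022).

**Lemma 1.** *The functions $D^\pi$ and $D^\pi J^\pi$ are affine in $(P_e,r_e)$ for each pair $e$. Moreover,*

$$D^\pi=\sum_{\pi'}\pi[\pi']D^{\pi'},\qquad D^\pi J^\pi=\sum_{\pi'}\pi[\pi']D^{\pi'}J^{\pi'},$$

*where $\pi'$ runs over the deterministic policies and $\pi[\pi']=\prod_s\pi(\pi'(s)\mid s)$.*

Let $\pi_0,\pi_1$ be neighbours that differ in $s$. Let $\pi_\theta$ follow $\pi_1$ with probability $\theta$ at each visit to $s$, and $\pi_0$ otherwise. Put

$$\Delta=J^{\pi_1}-J^{\pi_0},\qquad L=\log(D^{\pi_1}/D^{\pi_0}).$$

Lemma 1 gives

$$J^{\pi_\theta}=J^{\pi_0}+\omega_\theta\Delta,\qquad \omega_\theta=\frac{\theta e^L}{1-\theta+\theta e^L}.\tag{1}$$

For smooth functions $F,F'$ of the model, the asymptotic covariance of their ML estimates is

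$$\langle F,F'\rangle=\sum_e\Big(\operatorname{Cov}_{j\sim P_e}\big(\partial_{P_{ej}}F,\partial_{P_{ej}}F'\big)+\partial_{r_e}F\,\partial_{r_e}F'\Big).$$

We define

$$\sigma^2=\langle\Delta,\Delta\rangle,\qquad c=\langle\Delta,L\rangle,\qquad c_+=\max(c,0).$$

These do not change if $\pi_0$ and $\pi_1$ are exchanged. The reward term gives $\sigma\ge\mu(s)>0$.

The coefficient $c$ has a direct interpretation. Let $G^\pi(j,e)$ be the expected discounted number of uses of $e$ when starting in $j$, and put $m(e)=G^{\pi_1}(s,e)-G^{\pi_0}(s,e)$. Let $h(j)=\mathbb E_j[\gamma^{\tau}]$, where $\tau\ge0$ is the hitting time of $s$. The function $h$ is the same for both policies.

**Lemma 2.** *We have $\langle L,L\rangle=\gamma^2\sum_em(e)^2\operatorname{Var}_{P_e}(h)$. At a tie between $\pi_0$ and $\pi_1$ with optimal value function $V$,*

$$c=-\gamma^2(\mu^\top h)\sum_e m(e)^2\operatorname{Cov}_{P_e}(V,h).$$

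Thus $c>0$ when the outcomes that lead back to the decision tend to be the bad ones.

### 3.2 The Hedged Planner

Let $\chi$ be a Lipschitz function of the model with values in $[0,1]$. The main case is $\chi\equiv1$.

> **Modification 1 (hedged planner $\mathrm H_\chi$).**
> 1. Compute an optimal deterministic policy $\pi_0$ of $\bar M$ and its best neighbour $\pi_1$ in $\bar M$.
> 2. Evaluate $\Delta$, $L$ and $w=\chi c_+$ at $\bar M$.
> 3. If $n|\Delta|\ge w$, return $\pi_0$.
> 4. Otherwise put $\psi=\frac12+\frac{n\Delta}{2w}$ and return $\pi_\theta$ with $\frac{\theta}{1-\theta}=e^{-L}\frac{\psi}{1-\psi}$.

In the next theorem $\Delta,\sigma,c$ refer to an optimal policy of the true model and its best neighbour. We write $z=\sqrt n\,\Delta/\sigma$, and $\varphi$ is the standard normal density.

**Theorem 1.** *Let $\mathcal K$ be a compact set of models, each of which is regular or has a neighbourhood on which $\chi=0$. Uniformly for $M\in\mathcal K$,*

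$$\mathcal R_n(\mathrm{CE},M)-\mathcal R_n(\mathrm H_\chi,M)=\chi(2-\chi)\,\frac{c_+^2}{6\sigma}\,\frac{z^2\varphi(z)}{n^{3/2}}+O\Big(\frac{\log^4n}{n^2}\Big).\tag{2}$$

*For every test density, with $dA$ the surface measure on the ties,*

$$n^2\int\big(\mathcal R_n(\mathrm{CE},M)-\mathcal R_n(\mathrm H_1,M)\big)\lambda\,dM\longrightarrow\frac16\int_{\mathrm{ties}}\frac{c_+^2\,\lambda}{|\nabla\Delta|}\,dA .\tag{3}$$

The main term of (2) is nonnegative on both sides of a tie. If $\chi$ vanishes near the irregular models, then (2) holds on every compact set.

The hedged planner leaves nothing to gain at this order, and its use of stochastic policies is necessary.

**Theorem 2.** *No planner dominates $\mathrm H_1$ at second order. No planner that returns only deterministic policies dominates CE at second order.*

The second statement covers every method that ends with a deterministic greedy step, whatever smoothing, pessimism or posterior sampling precedes it.

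### 3.3 Separation by Cycles

**Criterion (Feedback).** *An MDP has feedback if there are deterministic policies $\pi,\pi'$ for which $D^\pi/D^{\pi'}$ is a nonconstant function of $P$.*

An acyclic MDP has no feedback, since $D^\pi=1$. More generally, $D^\pi$ factors over the strongly connected components. Feedback therefore requires a component that contains both a choice of action and a random transition.

Every fully connected MDP with at least two states has feedback. Indeed, for $e=(s,\pi_1(s))$ we have $m(e)\ge1$, and $h(s)=1>h(j)$ for $j\neq s$. Lemma 2 then gives $\langle L,L\rangle>0$ whenever $P_e$ has full support.

**Theorem 3.** *If the MDP has feedback, then $\mathrm H_1$ dominates CE at second order. If it has no feedback, then no planner dominates CE at second order, and CE is admissible for every $n\ge1$.*

**Relation to the bias of ML.** Let $\Sigma/n$ be the covariance matrix of $\bar M$ and put $\mathcal LF=\frac12\operatorname{tr}(\Sigma\nabla^2F)$. The leading bias of the ML value estimate is $\mathcal LJ^\pi/n$. At a tie, (1) gives

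$$\mathcal LJ^{\pi_\theta}=(1-\omega_\theta)\mathcal LJ^{\pi_0}+\omega_\theta\mathcal LJ^{\pi_1}+\omega_\theta(1-\omega_\theta)c .$$

So bias alone does not make CE improvable. What matters is the part of the bias that is not affine in the effective weight $\omega_\theta$.

### 3.4 Exact Domination

We now turn to known rewards and fixed $n$. The start distribution may be any distribution with full support.

**Theorem 4.**

*(a) For every $\gamma\in(0,1)$ and $n\ge3$ there is a five-state MDP with known rewards in which every CE planner is dominated.*

*(b) For every rational $\gamma\in(0,1)$ and all sufficiently large $n$, the MDP can be taken fully connected.*

*In both cases the dominating planner replaces the CE policy, on certain samples, by a random choice between two deterministic policies. Its regret is strictly smaller whenever all possible transitions have positive probability.*

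*(c) For $n\le2$, every MDP with known rewards has an admissible CE planner.*

The rewards in (a) and (b) depend on $n$. If a single start state is allowed, one fixed MDP works for all sample sizes and discounts (Appendix C.3).

### 3.5 Summary of Theory Results

| Setting | Status of CE | Reference |
|---|---|---|
| Gaussian rewards, no feedback | admissible for all $n$ and at second order | Th. 3 |
| Gaussian rewards, feedback | dominated at second order by $\mathrm H_1$ | Th. 1, 3 |
| Gaussian rewards, deterministic policies only | undominated at second order | Th. 2 |
| Known rewards, $n\le2$ | admissible with suitable tie-breaking | Th. 4(c) |
| Known rewards, $n\ge3$ | can be dominated exactly | Th. 4(a), (b) |

## 4 Summary

Cycles decide whether planning in the ML model can be improved uniformly. The Feedback Criterion identifies the relevant cycles, and the hedged planner gives an improvement that cannot be extended at second order.

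Two problems remain open. We do not know whether feedback implies *exact* inadmissibility with Gaussian rewards for large $n$, because the remainder in (2) may be negative. We have also treated only independent samples from each pair. With observed paths the numbers of visits are random, and the second-order terms need a separate analysis.

### 4.1 Discussion

**Size of the gain.** Near a tie, the regret of CE is $\sigma|z|\Phi(-|z|)/\sqrt n$ to first order, where $\Phi$ is the normal distribution function. For fixed $z\neq0$ the relative gain is therefore proportional to $c_+^2/(6\sigma^2n)$.

This coefficient can grow with the horizon. Take one state and two actions, each with mean reward $-1$ and termination probability $p$. With $D=1-\gamma+\gamma p$,

$$c=\frac{2\gamma^2p(1-p)}{D^3},\qquad\sigma^2=\frac{2\gamma^2p(1-p)}{D^4}+\frac2{D^2}.$$

For $p=1-\gamma$ and $\gamma\to1$ we get $c^2/(6\sigma^2)\sim1/(12(1-\gamma))$.

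**When to hedge.** In this example returning to the decision is costly, and hedging helps. With reward $+1$ the sign of $c$ is reversed and the planner commits to one action.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $M$, $\bar M$ | true model and its ML estimate |
| $J^\pi$, $D^\pi$ | value from $\mu$ and Bellman determinant |
| $\Delta$, $L$ | value difference and log determinant ratio of two neighbours |
| $\sigma^2$, $c$ | $\langle\Delta,\Delta\rangle$ and $\langle\Delta,L\rangle$ |
| $\theta$ | probability of following $\pi_1$ at each visit |
| $\omega$, $\psi$ | effective weight of $\pi_1$ in $M$ and in $\bar M$ |
| $\varphi_g$ | centred normal density with standard deviation $g$ |

## Appendix B: Proofs

### B.1 Mixing Two Policies

*Proof of Lemma 1.* We have

$$D^\pi J^\pi=-\det\begin{pmatrix}I-\gamma P^\pi&r^\pi\\ \mu^\top&0\end{pmatrix}.$$

In this matrix and in $I-\gamma P^\pi$, row $s$ is the $\pi(\cdot\mid s)$-average of the rows belonging to the actions at $s$. The parameters $(P_e,r_e)$ enter only one row, and do so affinely. Both claims follow from linearity in each row. ∎

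*Proof of Lemma 2.* Differentiating the determinant and the inverse gives

$$\partial_{P_{ej}}\log D^\pi=-\gamma G^\pi(j,e),\qquad \partial_{P_{ej}}J^\pi=\gamma\sum_i\mu(i)G^\pi(i,e)V^\pi(j).$$

The two policies agree until $s$ is hit, so $G^{\pi_1}(j,e)-G^{\pi_0}(j,e)=h(j)m(e)$. Hence $\partial_{P_{ej}}L=-\gamma m(e)h(j)$. At a tie both value functions equal $V$, so $\partial_{P_{ej}}\Delta=\gamma(\mu^\top h)m(e)V(j)$. Since $L$ does not depend on $r$, both formulas follow. ∎

### B.2 The Gain of the Hedged Planner

*Proof of Theorem 1.* Put $\ell=\log n$. By Hoeffding's inequality and the Gaussian tail bound, $|\bar M-M|>\ell/\sqrt n$ has probability $O(n^{-3})$. True values are bounded on $\mathcal K$, so this event can be ignored.

**Step 1: Reduction to one tie.** By compactness it suffices to work near each point of $\mathcal K$. Suppose first that the point has a unique optimal policy, or that $\chi$ vanishes around it. For large $n$ the two planners then agree outside the ignored event. The main term of (2) is exponentially small or zero.

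Otherwise two neighbours $\pi_0,\pi_1$ beat all other deterministic policies by a fixed margin throughout a neighbourhood. The planner and the claim are invariant under exchanging them, so we fix the labels. On this neighbourhood $w=\chi c_+$ is bounded and Lipschitz.

Put $T=n\Delta(\bar M)$. Let $\psi_w(t)$ be $\frac12+\frac t{2w}$ clipped to $[0,1]$, and let $\psi_0(t)=\mathbf 1\{t>0\}$. By (1), the left side of (2) is, up to $O(n^{-3})$,

$$\Delta\cdot\mathbb E[\omega-\psi_0(T)],\qquad \omega=\frac{\psi e^u}{1-\psi+\psi e^u},\tag{4}$$

where $\psi=\psi_{w(\bar M)}(T)$ and $u=L(P)-L(\bar P)$. The integrand vanishes for $|T|$ above a constant. So for a suitable constant $C$, the gain is $O(n^{-3})$ when $|\Delta|>C\ell/\sqrt n$, as is the main term. From now on $|\Delta|\le C\ell/\sqrt n$.

**Step 2: Integrating out one reward.** Let $e_1=(s,\pi_1(s))$. The function $\Delta$ is affine in $r_{e_1}$, with a slope $g(P)\ge\mu(s)$. Condition on the vector $Y$ of all coordinates of $\bar M$ other than $\bar r_{e_1}$, with $|Y-\mathbb EY|\le\ell/\sqrt n$. Then $u=O(\ell/\sqrt n)$ is fixed.

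Put $\bar g=g(\bar P)$ and $X=\sqrt n\,\Delta(Y,r_{e_1})$. For bounded $t$, the conditional density of $T$ is

$$n^{-1/2}\varphi_{\bar g}(X-t/\sqrt n)=n^{-1/2}\varphi_{\bar g}(X)-n^{-1}t\,\varphi_{\bar g}'(X)+O(n^{-3/2}).$$

For bounded $T$ we have $w(\bar M)=w_0+O(1/n)$, where $w_0$ is its value at $T=0$. For each $t$, $\psi_w(t)$ is monotone in $w$, and $\int|\psi_w-\psi_{w'}|\,dt=|w-w'|/2$. Replacing $w(\bar M)$ by $w_0$ therefore changes the conditional expectation by $O(n^{-3/2})$.

Next, $\omega=\psi+\psi(1-\psi)u+O(u^2)$, and

$$\int(\psi_w-\psi_0)\,dt=0,\qquad\int t(\psi_w-\psi_0)\,dt=-\frac{w^2}6,\qquad\int\psi_w(1-\psi_w)\,dt=\frac w3 .$$

Consequently

$$n\,\mathbb E[\omega-\psi_0(T)\mid Y]=\frac{w_0^2}6\varphi_{\bar g}'(X)+\frac{w_0}3\sqrt n\,u\,\varphi_{\bar g}(X)+O(\ell^2/\sqrt n).$$

**Step 3: Integrating out the rest.** Put $d=\sqrt n\,\Delta$. Taylor expansion gives $X=d+\xi+O(\ell^2/\sqrt n)$ and $\sqrt n\,u=-\zeta+O(\ell^2/\sqrt n)$. Here $\xi,\zeta$ are linear in $\sqrt n(Y-\mathbb EY)$, with

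$$\operatorname{Var}\xi=\sigma^2-g^2,\qquad\operatorname{Cov}(\xi,\zeta)=c.$$

Also $w_0$ and $\bar g$ are within $O(\ell/\sqrt n)$ of the true $w$ and $g$. Hence

$$n\,\mathbb E[\omega-\psi_0(T)]=\mathbb E\Big[\frac{w^2}6\varphi_g'(d+\xi)-\frac w3\zeta\varphi_g(d+\xi)\Big]+O(\ell^3/\sqrt n).$$

The vector $(\xi,\zeta)$ is a normalized sum of $n$ i.i.d. centred vectors with uniformly bounded fourth moments. The function in brackets has third derivatives of size $O(1+|\zeta|)$, uniformly in $d$. Replacing the summands one at a time by Gaussians with the same covariance (Lindeberg's method) therefore costs $O(n^{-1/2})$.

In the Gaussian case, convolution and integration by parts give

$$\mathbb E\varphi_g'(d+\xi)=\varphi_\sigma'(d),\qquad\mathbb E[\zeta\varphi_g(d+\xi)]=c\,\varphi_\sigma'(d).$$

Thus (4) equals

$$n^{-3/2}\,\frac{w^2-2cw}6\,d\,\varphi_\sigma'(d)+O(\ell^4/n^2).$$

Since $d\,\varphi_\sigma'(d)=-z^2\varphi(z)/\sigma$ and $2cw-w^2=\chi(2-\chi)c_+^2$, this is (2).

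For (3), Step 1 confines the integral, up to $O(n^{-3})$, to a strip of volume $O(\ell/\sqrt n)$ around the ties. The remainder of (2) contributes $o(n^{-2})$ there. The main term gives the limit, by the coarea formula and $\int z^2\varphi(z)\,dz=1$. ∎

### B.3 Optimality

*Proof of Theorem 2.* We prove the following claim.

> For each regular $M_0$ in which all possible transitions have positive probability, there is a test density $\lambda$ with $\lambda(M_0)>0$ such that $\int(\mathcal R_n(\mathrm H_1,M)-\mathcal R_n(\delta,M))\lambda\,dM\le o(n^{-2})$, uniformly over planners $\delta$.

The claim suffices. By compactness, any test density $\lambda'$ is bounded above by a finite positive combination $\lambda$ of such densities. Suppose a competitor of $\mathrm H_1$ has $\liminf B_n\ge0$ for all test densities. Since $\lambda-\lambda'$ is a test density,

$$\limsup B_n(\lambda')\le\limsup B_n(\lambda)-\liminf B_n(\lambda-\lambda')\le0 .$$

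If $M_0$ has a unique optimal policy, the regret of $\mathrm H_1$ is exponentially small near $M_0$ and the claim is clear. So let $M_0$ be a tie between $\pi_0$ and $\pi_1$. Choose a compact neighbourhood $\mathcal N$ on which all possible transitions have positive probability and both policies beat all other deterministic policies.

**Step 1: The density.** Take a smooth $b_0$ supported in the interior of $\mathcal N$, with $b_0(M_0)=1$. Put

$$b=b_0-\Delta\,\frac{4\langle b_0,\Delta\rangle+b_0\mathcal L\Delta}{4\sigma^2},\qquad\lambda=b^4\prod_{e}\prod_{j\in\Gamma(e)}P_{ej}^{-1}.$$

Substitution shows that $b\mathcal L\Delta+4\langle b,\Delta\rangle$ is a smooth multiple of $\Delta$. The product rule $\mathcal L(FF')=F\mathcal LF'+F'\mathcal LF+\langle F,F'\rangle$ then gives

$$\mathcal L(b^4\Delta)=O(b^2|\Delta|).\tag{5}$$

**Step 2: Reduction to the policies $\pi_\theta$.** By Lemma 1, every $J^\pi$ is a weighted average of values of deterministic policies. Deleting all terms other than those of $\pi_0,\pi_1$ can only increase this average on $\mathcal N$. The result is $J^{\pi_\theta}$, for a $\theta$ that does not depend on the model. If both terms are absent, replace $\pi$ by $\pi_0$. So we may assume that $\delta$ returns only policies $\pi_\theta$.

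**Step 3: The posterior expansion.** Samples with $\bar M\notin\mathcal N$ contribute an exponentially small amount. For $\bar M\in\mathcal N$, the posterior under the measure $\prod P_{ej}^{-1}dM$ is

$$Q=\bigotimes_e\mathrm{Dirichlet}(n\bar P_e)\otimes N(\bar r_e,1/n).$$

Its mean is $\bar M$ and its covariance is $\Sigma(\bar M)/n+O(n^{-2})$. Its third and fourth central moments are $O(n^{-2})$, and its twelfth central moments are $O(n^{-6})$.

The corresponding marginal measure $\nu_n$ of $\bar M$ is Lebesgue measure in $\bar r$, with weight $\prod_e\big(n/\prod_j(n\bar P_{ej})\big)$ on $\bar P$. These weights have bounded sum on $\mathcal N$. Since $\Delta$ has slope at least $\mu(s)$ in one reward,

$$\nu_n(\mathcal N)=O(1),\qquad\nu_n(\mathcal N\cap\{|\Delta|\le t\})=O(t).\tag{6}$$

Taylor's formula gives $Q[F]=F(\bar M)+\mathcal LF(\bar M)/n+O(n^{-2})$ for $F=b^4\Delta\omega_\theta$, uniformly in $\theta$. Put $\psi=\omega_\theta(\bar M)$. Then $\nabla\omega_\theta=\psi(1-\psi)\nabla L$ and $\mathcal L\omega_\theta=O(\psi(1-\psi))$ at $\bar M$. With (5) we obtain

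$$Q\big[b^4(J^{\pi_\theta}-J^{\pi_0})\big]=b^4q(\psi)+\psi\alpha_1+\psi(1-\psi)\alpha_2+O(n^{-2}),\tag{7}$$

$$q(\psi)=\psi\Delta+\psi(1-\psi)c/n .$$

All terms on the right are evaluated at $\bar M$. Both $\alpha_1$ and $\alpha_2$ are $O(b^2|\Delta|/n)$, and $\alpha_1$ does not depend on $\theta$. The weight $\psi^*$ chosen by $\mathrm H_1$ maximizes $q$ on $[0,1]$.

**Step 4: The excess.** Let $E(\bar M)$ be the largest amount by which any $\theta$ increases the left side of (7) over the choice of $\mathrm H_1$. We must show that $\int_{\mathcal N}E\,d\nu_n=o(n^{-2})$. We distinguish three ranges of $\Delta=\Delta(\bar M)$.

- Let $|\Delta|\le n^{-3/4}$. Then (7) gives $E=O(n^{-7/4})$. By (6) this range contributes $O(n^{-5/2})$.
- Let $n^{-3/4}<|\Delta|\le n^{-1/4}$. For large $n$ we have $\psi^*\in\{0,1\}$ and $q(\psi)-q(\psi^*)\le-|\psi-\psi^*||\Delta|/2$. Since $\psi(1-\psi)\le|\psi-\psi^*|$, the increase is at most
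$$|\psi-\psi^*|\,|\Delta|\,(-b^4/2+Cb^2/n)+O(n^{-2})\le O(n^{-2}).$$
This range contributes $O(n^{-9/4})$.
- Let $|\Delta|>n^{-1/4}$. By the twelfth moment bound, the true $\Delta$ has the same sign except with $Q$-probability $O(n^{-3})$. When the signs agree, the choice of $\mathrm H_1$ is optimal. So $E=O(n^{-3})$.

This proves the claim and the first statement.

For deterministic policies, Step 2 leaves only $\theta\in\{0,1\}$, and CE maximizes $q$ on $\{0,1\}$. The same argument with CE in place of $\mathrm H_1$ proves the second statement. ∎

### B.4 The Feedback Criterion

*Proof of Theorem 3.* Suppose there is feedback. Any two deterministic policies are joined by a chain of neighbours, so $L$ is nonconstant for some neighbours $\pi_0,\pi_1$. Hence $\langle L,L\rangle>0$ at some $P$ in which all possible transitions have positive probability.

Put $V=-h$. For each pair $e=(i,a)$ used by $\pi_0$ or $\pi_1$, set $r_e=V(i)-\gamma\sum_jP_{ej}V(j)$. For every other pair use the same expression minus one. Then $V$ solves the Bellman optimality equation, and $\pi_0,\pi_1$ are the only optimal deterministic policies. By Lemma 2,

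$$c=(\mu^\top h)\langle L,L\rangle>0 .$$

The limit in (3) is always nonnegative. It is positive for every test density that is positive at this model. So $\mathrm H_1$ dominates CE at second order.

Now suppose there is no feedback. Then $c\equiv0$, so $\mathrm H_1$ is CE and Theorem 2 applies.

For exact admissibility we use the stepwise Bayes method (Brown, 1981; Meeden and Ghosh, 1981). We weight by a determinant to linearize the matrix inverse, a device also used by Dereziński and Mahoney (2019). By Lemma 1 there are a positive function $D(P)$ and constants $\kappa_\pi>0$ with $D^\pi=\kappa_\pi D$ for all policies, including stochastic ones. So $DJ^\pi$ is affine in each $(P_e,r_e)$.

Let $\delta$ have regret nowhere larger than CE. Let $H$ be a possible set of observed transitions $(e,j)$. By induction on $|H|$, assume that $\delta$ agrees with CE almost everywhere on samples whose observed set is a proper subset of $H$. For every model supported on $H$ we then have

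$$\mathbb E\big[(J^{\delta(\bar M)}(M)-J^{\mathrm{CE}(\bar M)}(M))\,\mathbf 1\{\text{the observed set is }H\}\big]\ge0 .$$

Integrate over these models against $D(P)\prod_{(e,j)\in H}P_{ej}^{-1}\,dP$ and a standard Gaussian measure for $r$. The integral converges absolutely, because each transition in $H$ is observed.

Without the factor $D$, the posterior is a product over pairs with mean $(\bar P,\frac n{n+1}\bar r)$. The mean of $DJ^\pi$ under it is therefore $\frac n{n+1}D(\bar P)J^\pi(\bar M)$.

So the nonpositive function $J^{\delta(\bar M)}(\bar M)-J^{\mathrm{CE}(\bar M)}(\bar M)$ has a nonnegative integral against a strictly positive weight. It must vanish almost everywhere. The optimal policy of $\bar M$ is almost everywhere unique, so $\delta$ agrees with CE on the samples with observed set $H$. This completes the induction, and $\delta$ has the same regret as CE. ∎

### B.5 One or Two Samples

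*Proof of Theorem 4(c).* For $n\le2$, the estimate $\bar P$ is determined by its support. Give each possible value of $\bar P$ a prior mass proportional to $\varepsilon^{k}$, where $k$ is the size of its support. Add $\varepsilon^K$ times the uniform distribution, where $K$ exceeds the number of possible transitions.

Any other atom that can produce a given sample has a strictly larger support. So the posterior puts mass $1-O(\varepsilon)$ on $\bar P$.

Suppose a policy gives total probability $v>0$, summed over states, to actions that are not optimal in $\bar P$. Move this probability to optimal actions. Since $\mu$ has full support, the value in $\bar P$ rises by at least a constant times $v$. The value in any other model changes by $O(v)$.

There are finitely many samples, so for small $\varepsilon$ a Bayes planner is a CE planner. It is admissible because the prior has full support and regrets are continuous in $P$. ∎

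## Appendix C: Counterexamples

### C.1 Three or More Samples

*Proof of Theorem 4(a).* The states are $x,0,1,2,3$.

- Each state $j\ge1$ moves to $j-1$.
- State $0$ moves to $x$ with probability $p_x$ and to state $j$ with probability $p_j$.
- In $x$, action $i\le3$ leads to state $i$, and action $4$ stays in $x$.

Action $i$ in $x$ pays $\rho_i>0$, and all other rewards are zero. The expected discount from $0$ until $x$ is reached is

$$\eta=\frac{\gamma p_x}{p_x+\sum_{j=0}^3(1-\gamma^{j+1})p_j}\in[0,\gamma].$$

The value of $x$ under action $i$ is $V_i=\rho_i/(1-\gamma^{i+1}\eta)$ for $i\le3$, and $V_4=\rho_4/(1-\gamma)$. The value of state $j$ is $\gamma^j\eta V_i$. Each $1/V_i$ is positive and affine in $\eta$, and $V_i/V_{i'}$ is strictly increasing for $i<i'$.

Given $\gamma>\eta_1>\eta_2>0$, choose the rewards so that

$$V_0=V_1=V_2\ \text{ at }\eta_1,\qquad V_2=V_3=V_4\ \text{ at }\eta_2 .$$

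At each of these points the other two actions are strictly worse.

For $k=1,2$, the three lines $1/V_i$ that meet at $\eta_k$ have strictly ordered slopes. So there is $\vartheta_k\in(0,1)$ with $1/V_{2k-1}=\vartheta_k/V_{2k-2}+(1-\vartheta_k)/V_{2k}$. By strict convexity of the reciprocal,

$$f_k(\eta):=\vartheta_kV_{2k-2}+(1-\vartheta_k)V_{2k}-V_{2k-1}\ge0,$$

with equality only at $\eta_k$.

Let $\mathcal X_k$ be a set of samples on which the ML estimate of $\eta$ is $\eta_k$. Suppose the following holds.

> (∗) When $\eta$ is confined to a compact subinterval of $(0,\gamma)$, each of $\mathbb P(\mathcal X_1)$ and $\mathbb P(\mathcal X_2)$ is at most a constant multiple of the other.

Then there is $\kappa>0$ such that, for all parameters,

$$\sum_k\mathbb P(\mathcal X_k)f_k(\eta)\ge\kappa\sum_k\mathbb P(\mathcal X_k).\tag{8}$$

To see this, take such an interval with $\eta_1,\eta_2$ in its interior. Inside it, use (∗) and the positive minimum of $f_1+f_2$. Outside it, both $f_k$ are bounded away from zero.

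For part (a), let $x$ and $0$ be the only possible successors of $0$. Let $\mathcal X_1$ and $\mathcal X_2$ consist of the samples with exactly two and exactly one transition from $0$ to $x$, respectively. These determine $\eta_1$ and $\eta_2$, and $n\ge3$ ensures $\eta_1<\gamma$. Condition (∗) holds because the ratio of the two probabilities is a constant times $p_x/(1-p_x)$.

Finally, raise $\rho_1$ and $\rho_3$ by a small $\varepsilon>0$. On $\mathcal X_k$, action $2k-1$ is now the unique CE choice. Replace it by action $2k-2$ with probability $\vartheta_k$, and by action $2k$ otherwise. By (8), the regret falls by at least

$$\big(\mu(x)\kappa-C\varepsilon\big)\big(\mathbb P(\mathcal X_1)+\mathbb P(\mathcal X_2)\big),\tag{9}$$

where $C$ does not depend on $P$ or $\varepsilon$. Choose $\varepsilon$ so that the first factor is positive. ∎

### C.2 A Fully Connected MDP

*Proof of Theorem 4(b).* Now every pair may lead to every state. We call the moves described in C.1 for the states $x,1,2,3$ *nominal*.

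**The samples.** Write $\gamma=\alpha/\beta$ in lowest terms and define the integers $a_j=\beta^3(1+\gamma+\dots+\gamma^j)$. Then $\eta$ is a strictly decreasing function of $t=\sum_ja_jp_j/p_x\in[0,\infty]$. Let $\eta_k$ correspond to $t_k=k\alpha$, and put $N=\prod_{j,k}(a_j+t_k)$.

Each factor of $N$ is congruent to $\beta^3$ modulo $\alpha$, so $N$ is coprime to $\alpha$. The differences $a_j-a_0$ have greatest common divisor $\alpha$. Hence there are $m_0,\dots,m_3\in\{0,\dots,N-1\}$ with

$$\sum_jm_j\equiv n,\qquad\sum_ja_jm_j\equiv0\pmod N .$$

Put $n'=n-\sum_jm_j$. For large $n$, the numbers

$$d_{kj}=\frac{t_kn'-\sum_ia_im_i}{a_j+t_k}$$

are integers strictly between $0$ and $n'$.

Let $\mathcal X_k$ consist of the samples with the following two properties.

- All pairs outside state $0$ show only their nominal moves.
- For some $j$, state $0$ shows $n'-d_{kj}$ transitions to $x$, and $m_i+d_{kj}\mathbf 1\{i=j\}$ transitions to each state $i$.

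On these samples the estimate of $t$ is $t_k$. Apart from a factor common to both $k$, the probability $\mathbb P(\mathcal X_k)$ is a fixed positive combination of the four monomials $p_j^{d_{kj}}p_x^{n'-d_{kj}}$. When $t$ lies in a compact subinterval of $(0,\infty)$, both $p_x$ and $\max_jp_j$ are bounded away from zero. So (∗) and (8) hold.

**The rewards.** Give each of the states $1,2,3$ two actions with the same nominal move, one *negative* and one *positive*. In $x$, call actions $1,3$ negative and actions $0,2,4$ positive.

Nominal moves pay as in C.1, including the increase by $\varepsilon$. In addition, the nominal moves of the negative actions in states $1,2,3$ pay $\varepsilon^2$. All transitions from state $0$ pay zero. For small $\varepsilon$, the unique CE policy on $\mathcal X_k$ uses action $2k-1$ in $x$ and the negative actions in $1,2,3$. We replace it as in C.1, using the positive actions in $1,2,3$.

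Let $P^\circ$ agree with $P$ in state $0$ and be nominal elsewhere. All its value functions lie in an interval $[0,B]$ that does not depend on $P$ or on $\varepsilon\le1$. Let every non-nominal move pay $B$ under a positive action and $-B$ under a negative action.

Consider a policy that uses no negative action, with value function $V^\circ$ under $P^\circ$. A non-nominal move from $s$ to $j$ yields $B+\gamma V^\circ(j)\ge V^\circ(s)$. So the policy's Bellman operator under $P$ maps $V^\circ$ to a function at least as large. By monotonicity, its value under $P$ is at least $V^\circ$. In the same way, a policy that uses no positive action has value under $P$ at most its value under $P^\circ$.

The gain from each replacement is therefore at least its gain under $P^\circ$, which is at least $\mu(x)f_k(\eta)-C\varepsilon$. With (8) this gives (9) again. ∎

### C.3 One MDP for All Sample Sizes

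In this example only, $\mu$ is concentrated on one state, in which a coin with unknown bias $p$ is tossed. Fix an irrational $p_0\in(0,1)$. Heads pays $1-p_0$ and tails pays $-p_0$. Each outcome leads to its own state, where the agent either stops or returns to the coin. The return takes one step after tails and two steps after heads.

Always stopping, always returning, and returning only after heads each have value $(p-p_0)/D$, with $D$ respectively equal to

$$1,\qquad D_1(p)=1-\gamma^3p-\gamma^2(1-p),\qquad D_2(p)=1-\gamma^3p .$$

Solving the Bellman optimality equation of the ML model gives the second policy if at least $k=\lceil np_0\rceil$ heads were observed. Otherwise it gives the first.

Switch to the third policy with probability $\varepsilon/\binom n{k-1}$ after $k-1$ heads, and with probability $\varepsilon\gamma D_1(p_0)/\binom nk$ after $k$ heads, where $0<\varepsilon\le1$. Since $1/D_2-1=\gamma^3p/D_2$ and $1/D_2-1/D_1=-\gamma^2(1-p)/(D_1D_2)$, the regret falls by exactly

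$$\frac{\varepsilon\gamma^3p^k(1-p)^{n-k+1}(p-p_0)}{D_2(p)}\Big(1-\frac{D_1(p_0)}{D_1(p)}\Big)=\frac{\varepsilon\gamma^5(1-\gamma)\,p^k(1-p)^{n-k+1}(p-p_0)^2}{D_1(p)D_2(p)} .$$

This is nonnegative, and it is positive unless $p\in\{0,p_0,1\}$. So CE is dominated for every $n\ge1$ and every $\gamma\in(0,1)$.
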